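# Limits of calibration by the resampling mean in Conditional Permutation and Randomisation tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional independence tests for discrete variables which compare the Conditional Mutual Information statistic $G$ with a critical value computed from its resampling mean $\mu$. All results hold for both the Conditional Permutation and the Conditional Randomisation scheme. The standard test of this kind uses a chi-square distribution whose number of degrees of freedom is the average of $B$ resampled statistics. We determine its worst-case size at nominal levels $\alpha\le 0.05$. The size is $1$. If the estimated number of degrees of freedom is truncated below at one, the size over all alphabets is exactly $B/(B+1)$. For binary $X$ and $Y$, arbitrarily many strata and the exact mean, the truncated test has size exactly $1-1/e$. No lower bound on the ratio of the sample size to the number of cells changes these values. We then find how far the method can be improved. Let $D$ be the nominal number of degrees of freedom. If $D/\mu\to\infty$ and $\mu/\log(D/\mu)\to\infty$, the smallest valid critical value that is a non-decreasing function of $\mu$ equals
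$$\mu+(z_\alpha+o(1))\sqrt{2\mu\log(D/\mu)}.$$
The upper bound rests on fluctuation estimates for the resampled statistic which hold for all margins and sample sizes. They also give a corrected test, with a non-explicit absolute constant, which is valid at every level for every $B\ge1$.

## 1 Introduction

Algorithms for variable selection and for learning graphical models run many tests of the hypothesis $H_0$ that $X$ and $Y$ are independent given $Z$. For discrete data the usual statistic is $G=2n\,\widehat{CMI}$. Its chi-square limit is unreliable when some expected counts are small. Resampling p-values are valid, but they need about $1/\alpha$ resampled samples to reject at level $\alpha$.

Tsamardinos and Borboudakis [2] proposed a compromise: keep the chi-square family, and estimate the number of degrees of freedom by averaging a few resampled values of $G$. Łazecka, Kołodziejek and Mielniczuk [1] call this the *df estimation* test. They prove that, for a fixed positive distribution, the resampled statistic has the same chi-square limit under Conditional Permutation (CP) and under the Conditional Randomisation (CR) scheme of [3]. In four simulated models they find that the test keeps its level once the sample size exceeds half the number of cells. Their limit theorem concerns the regime in which no adjustment is needed. It leaves open what the adjustment guarantees, and whether the mean carries enough information to calibrate $G$ at all.

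It is classical that the moments of $G$ in sparse tables differ from chi-square moments, and normal approximations have been developed for such tables [4–7]. Kim et al. [8] show that the asymptotic $G$-test has suboptimal power. For a single multinomial sample, Agrawal [11], following [9, 10], proves concentration of the likelihood ratio statistic around its mean, with a variance factor of the order of the number of categories. To our knowledge, neither the size of the df estimation test nor the best calibration by the mean has been determined.

Our contributions, for both schemes, are as follows.

(i) We compute the exact worst-case size of the df estimation test and of its truncated version, for $\alpha\le0.05$ (Theorem 8).

(ii) We find the best non-decreasing critical value based on $\mu$, including its leading constant, when $D/\mu\to\infty$ and $\mu/\log(D/\mu)\to\infty$ (Theorem 9). In this regime the chi-square margin $z_\alpha\sqrt{2\mu}$ must be multiplied by $\sqrt{\log(D/\mu)}$, and this suffices.

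(iii) We give a test based on the average of any number of resampled statistics which is valid for all sample sizes and alphabets (Corollary 10).

A by-product is a Bernstein-type inequality for the mutual information of a random table with arbitrary margins, with variance factor of order $\mu\log(e+D/\mu)$ (Theorem 4).

## 2 Preliminaries

Let $X,Y,Z$ take $I\ge2$, $J\ge2$ and $K\ge1$ values. Put $D=(I-1)(J-1)K$, so that $IJK\le4D$. The letters $C$ and $c_0$ denote positive absolute constants which may change from line to line. We write $z_\alpha$ and $\chi^2_{\nu,\alpha}$ for the upper $\alpha$-quantiles of $N(0,1)$ and $\chi^2_\nu$.

Given an iid sample $(X_i,Y_i,Z_i)_{i=1}^n$, the CP scheme permutes the values of $X$ uniformly and independently on each stratum $Z=z$. The CR scheme redraws each $X_i$ independently from the true distribution $p(\cdot\mid Z_i)$. Let $P^*$ and $E^*$ refer to the resampling, and let $G^*$ be the resampled statistic. Put
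$$\mu=E^*G^*,\qquad \hat\mu=\frac1B\sum_{j=1}^BG_j^*,$$
with $\hat\mu=\mu$ when $B=\infty$.

By the *margins* we mean the counts $n(x,z),n(y,z)$ for CP, and the counts $n(y,z)$ for CR. Two standard facts follow from the conditional law of a table given its margins (see [1, Theorem 2(i)]).

- Under $H_0$, given the margins, $G,G_1^*,\dots,G_B^*$ are iid.
- A CR table, given its row totals $n^*(x,z)$, has the CP law with these totals.

For a cell $c=(x,y,z)$ of the resampled table, let $N_c$ be its count. Let $a$, $b$ and $s$ be its row, column and stratum totals. Put
$$\lambda_c=\frac{ab}s,\qquad w_c=\Big(1-\frac as\Big)\Big(1-\frac bs\Big).$$
Cells with $ab=0$ are omitted, and we drop the index $c$ when the cell is fixed. Then
$$f:=\frac{G^*}2=\sum_cd(N_c,\lambda_c),\qquad d(k,\lambda)=k\log\frac k\lambda-k+\lambda,$$
and
$$\frac{(k-\lambda)^2}{2(k+\lambda)}\le d(k,\lambda)\le\frac{(k-\lambda)^2}{\lambda}.\tag{1}$$
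Under CP, $N$ is hypergeometric with mean $\lambda$ and variance $\lambda ws/(s-1)$, which is read as $0$ if $s=1$. Since $N\log N\ge0$,
$$\lambda\log(1/\lambda)\le E^*d(N,\lambda)\le2w.\tag{2}$$
Summation gives $\mu\le4D$ for CP, and hence for CR.

Call a cell *sparse* if $\lambda<1/e$. Define
$$\ell(\lambda)=\max\Big\{0,\log\frac1{e\lambda}\Big\},\qquad \ell_c=\ell(\lambda_c),\qquad h_c(k)=d(k,\lambda_c)-\ell_ck.$$
For a sparse cell $h(k)=k\log k+\lambda$, and otherwise $h=d$. Thus
$$f=S+H,\qquad S=\sum_c\ell_cN_c\ge0,\qquad H=\sum_ch_c(N_c)\ge0.$$
We will see that the logarithmic excess of variance comes from the linear part $S$.

Define $\delta(k)$ by $k\log k-(k-1)\log(k-1)=1+\log k-\delta(k)$. For $1\le k\le\min(a,b)$ put
$$u_c(k)=\log\frac k{\lambda_c}-\ell_c-\delta(k)+\delta(a)+\delta(b)-\delta(s).$$
Then
$$h_c(k)-h_c(k-1)=u_c(k)-\delta(a)-\delta(b)+\delta(s).\tag{3}$$
If one observation is deleted from the cell $c$ and all totals are recomputed, then $f$ decreases by
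$$\nabla_c=u_c(N_c)+\ell_c.\tag{4}$$

Finally, for $\nu>0$ let
$$\Lambda(\nu)=\log(e+D/\nu),\qquad L(\nu)=\min\{t\ge4:\ 3Dt^2e^{-t}\le\nu\}.$$
Direct substitution shows that $\Lambda\le L\le\Lambda+2\log\Lambda+6$.

The next three lemmas are proved in the Appendix. In the first one, $k$ is called *high* if the cell is sparse or $k\ge2\lambda+1$, and *low* otherwise.

**Lemma 1.** *Fix a cell in the CP scheme and let $U(k)=u(k)^2e^{|u(k)|/2}$.*

*(i) If $k$ is high, then $\lambda U(k)\le Ch(k-1)$. If $k$ is low, then $kU(k)\le C(h(k)+E^*h(N))$.*

*(ii) $E^*[NU(N)]\le CE^*h(N)$.*

*(iii) If $L\ge4$ and $|t|\le1/L$, then $E^*[N\nabla^2e^{|t\nabla|}]\le C(E^*h(N)+\lambda\ell^2e^{\ell/L})$.*

Terms with $N=0$ are understood to vanish.

**Lemma 2.** *In the CP scheme with arbitrary margins let $m=E^*f$. For any $\nu>0$ and $L=L(\nu)$,*
$$\sum_c\lambda_c\ell_c^r\le L^{r-2}\Big(Lm+\frac\nu2\Big)\quad(r=2,3),\qquad\sum_c\lambda_c\ell_c^2e^{\ell_c/L}\le e\Big(Lm+\frac\nu2\Big).$$

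Write $\operatorname{Ent}W=EW\log W-EW\log EW$. The third lemma is the usual Herbst argument [12, Chapter 6].

**Lemma 3.** *Let $F\ge0$ be bounded and let $A,A'\ge0$ with $At_0\le1/2$. If $\operatorname{Ent}e^{tF}\le t^2E[e^{tF}(AF+A')]$ for $|t|\le t_0$, then*
$$\log Ee^{t(F-EF)}\le2t^2(A\,EF+A')\qquad\text{for }|t|\le t_0.$$

## 3 Resampling scenarios

The two results of this section hold for both schemes, for every sample, and for all alphabets.

**Theorem 4.** *If $\nu>0$ and $\mu\le\nu$, then*
$$\log E^*e^{t(G^*-\mu)}\le Ct^2\nu\Lambda(\nu)\qquad\text{for }|t|\le c_0/\Lambda(\nu).$$

**Theorem 5.** *Let $\nu>0$, $\mu\le\nu$ and $L=L(\nu)$. There is a linear function $T$ of the resampled cell counts, with variance $\sigma^2$, such that*
$$\operatorname{Var}^*(f-T)\le C\nu,\qquad\sigma^2\le\frac{(L+2)\nu}2,$$
*and, if $\sigma>0$,*
$$\sup_t\big|P^*(T-E^*T\le t\sigma)-\Phi(t)\big|\le\frac{C\nu L^2}{\sigma^3}.$$
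*In particular, $\operatorname{Var}^*G^*\le2\nu\big(\Lambda(\nu)+C\sqrt{\Lambda(\nu)}\big)$.*

The last assertion follows from the first two by the triangle inequality in $L^2$. For comparison, $\chi^2_\nu$ has variance $2\nu$. In the proofs below $m=E^*f=\mu/2$ and $L=L(\nu)$.

### 3.1 Conditional Permutation scenario

We use the modified logarithmic Sobolev inequality for random transpositions [13, 14]. It states that, for a uniform permutation $\pi$ of $s$ elements and any function $F$,
$$\operatorname{Ent}e^F\le\frac Cs\sum_{i<j}E\big[(e^F-e^{F'})(F-F')\big],\qquad F'=F(\pi\circ(i\,j)).\tag{5}$$
The following lemma lets us charge each change of a count to either of its two endpoints. This choice is what removes all conditions on the expected counts.

**Lemma 6.** *Let $F=\sum_cF_c(N_c)$, where $F_c(k)-F_c(k-1)=g_c(k)+\rho(x,z)+\rho'(y,z)$ for $c=(x,y,z)$. Then, for all real $t$,*
$$\operatorname{Ent}^*e^{tF}\le Ct^2\sum_c\sum_{k=1}^{\min(a,b)}g_c(k)^2e^{4|tg_c(k)|}\min\Big\{kE^*[e^{tF};N_c=k],\ \lambda_cE^*[e^{tF};N_c=k-1]\Big\}.$$

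*Proof.* By subadditivity of entropy we may apply (5) on each stratum and add the results. A transposition that changes the table changes the four corners of a rectangle by $\pm1$. The terms $\rho,\rho'$ cancel. So $F-F'$ is a signed sum of four numbers $g_c(k_c)$, where $k_c$ is the larger of the old and the new count. Bounding the sum by four times its largest term, we get
$$(e^{tF}-e^{tF'})(tF-tF')\le16t^2\min(e^{tF},e^{tF'})\sum_{c\text{ changed}}g_c(k_c)^2e^{4|tg_c(k_c)|}.$$

Fix $c$ and $k$. A transposition acts as a measure-preserving involution. Hence the steps of $N_c$ from $k$ to $k-1$ contribute exactly as much as the steps from $k-1$ to $k$. From a given permutation there are at most $ks$ steps of the first kind and at most $ab$ of the second. Count either kind, bound $\min(e^{tF},e^{tF'})$ by $e^{tF}$, and divide by $s$. ∎

*Proof of Theorem 4 for CP.* By (3), Lemma 6 applies to $H$ with $g_c=u_c$. Use the second term of the minimum for high $k$ and the first for low $k$. Lemma 1(i) then gives, for $|t|\le1/8$,
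$$\operatorname{Ent}^*e^{tH}\le Ct^2E^*[e^{tH}(H+E^*H)].$$
Since $E^*H\le m$, Lemma 3 yields
$$\log E^*e^{t(H-E^*H)}\le Ct^2m,\qquad|t|\le c_0.\tag{6}$$

Next apply Lemma 6 to $S$ with $g_c=\ell_c$, always using the second term. By Lemma 2, for $|t|\le1/(4L)$,
$$\operatorname{Ent}^*e^{tS}\le Ct^2(Lm+\nu)E^*e^{tS}.$$
Lemma 3, (6) and the Cauchy–Schwarz inequality give
$$\log E^*e^{t(f-m)}\le Ct^2(Lm+\nu),\qquad|t|\le c_0/L.\tag{7}$$
We have not yet used $\mu\le\nu$, so (7) holds for every $\nu>0$. For $\mu\le\nu$ it proves the theorem. ∎

*Proof of Theorem 5 for CP.* Take $T=S$. By (6), $\operatorname{Var}^*H\le Cm$.

We can write $S=\sum_iA_{i\pi(i)}$, where $A$ is block diagonal over the strata and each cell $c$ supplies $ab$ entries equal to $\ell_c$. Blocks with $s=1$ vanish and are ignored. Let $A^0$ be obtained by centring the rows and columns of each block. By [15, Proposition 1 and Theorem 1],
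$$\sigma^2=\sum_z\frac1{s-1}\sum_{i,j\text{ in }z}(A_{ij}^0)^2,$$
and the Kolmogorov distance of the standardised $S$ from $N(0,1)$ is at most
$$\frac C{\sigma^3}\sum_z\frac1s\sum_{i,j\text{ in }z}|A^0_{ij}|^3.$$

Centring does not increase the $2$-norm of a block, and multiplies its $3$-norm by at most $4$. Also $\lambda_c\ge1/s$, so $\ell_c\le\log s\le s-1$. Therefore
$$\sigma^2\le\sum_c\frac s{s-1}\lambda_c\ell_c^2\le\sum_c\lambda_c\ell_c^2+m,\qquad\sum_z\frac1s\sum_{i,j\text{ in }z}|A_{ij}^0|^3\le64\sum_c\lambda_c\ell_c^3.$$
Lemma 2 completes the proof. ∎

### 3.2 Conditional Randomisation scenario

Now the row totals are random, and so are $\lambda_c$ and $\ell_c$. Let $F$ be the conditional expectation of $f$ given the row totals. Then $E^*F=m$, and Lemmas 1 and 2 and inequality (7) hold conditionally, with $F$ in place of $m$.

*Proof of Theorem 4 for CR.* Let $\varphi(v)=e^v-v-1$. For a function $F$ of the independent variables $X_i^*$, and any functions $F_i$ not depending on $X_i^*$, we have [12, Theorem 6.6]
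$$\operatorname{Ent}^*e^{tF}\le\sum_iE^*\big[e^{tF}\varphi(-t(F-F_i))\big].\tag{8}$$

To choose $F_i$, apply an additional independent CP permutation to $\mathbf X^*=(X_i^*)_i$. This gives a table $N'$ with $F=E[f(N')\mid\mathbf X^*]$. Let $c_i$ be the cell in which the value $X_i^*$ lands. Let $F_i$ be the conditional expectation, given $\mathbf X^*$, of $f$ evaluated at $N'$ with this observation deleted. The deleted $Y$-value is uniformly chosen in the stratum, and the remaining matching is uniform. Hence $F_i$ does not depend on $X_i^*$.

By (4), $F-F_i=E[\nabla_{c_i}\mid\mathbf X^*]$. We use Jensen's inequality, the bound $\varphi(v)\le v^2e^{|v|}/2$, Lemma 1(iii) and Lemma 2. For $|t|\le1/L$ they give
$$\sum_i\varphi(-t(F-F_i))\le\frac{t^2}2\sum_cE\big[N_c'\nabla_c^2e^{|t\nabla_c|}\mid\mathbf X^*\big]\le Ct^2(LF+\nu).$$
By (8) and Lemma 3,
$$\log E^*e^{t(F-m)}\le Ct^2L\nu,\qquad|t|\le c_0/L.$$
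The conditional form of (7) gives
$$E^*e^{t(f-m)}\le e^{Ct^2(Lm+\nu)}\,E^*e^{(t+Ct^2L)(F-m)}.$$
After decreasing $c_0$ we have $|t+Ct^2L|\le2|t|$, and the last two displays prove the theorem. ∎

*Proof of Theorem 5 for CR.* For a cell $c=(x,y,z)$ put $p=p(x\mid z)$ and $\beta=b/s$, and let $V\sim\mathrm{Bin}(s-1,p)$. For any function $g$,
$$E^*[N_c\,g(\lambda_c)]=bp\,Eg((1+V)\beta).\tag{9}$$
Define the deterministic coefficients $\bar\ell_c=E\ell((1+V)\beta)$, and let $T=\sum_c\bar\ell_cN_c$.

Then $T$ is a sum of $n$ independent non-negative variables. For $r=2,3$, the sum of their $r$th moments is
$$\sum_cbp\,\bar\ell_c^{\,r}\le E^*\sum_c\lambda_c\ell_c^r\le L^{r-2}(L+1)\nu/2,$$
by Jensen's inequality, (9) and Lemma 2. This bounds $\sigma^2$. The classical Berry–Esseen theorem gives the normal approximation.

It remains to bound $\operatorname{Var}^*(f-T)$. The Efron–Stein inequality states that $\operatorname{Var}W\le\sum_iE(W-W_i)^2$ for any $W_i$ not depending on the $i$th variable. Deleting one observation at a time and using (4), we get
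$$\operatorname{Var}^*(f-T)\le2\sum_cE^*[N_cu_c(N_c)^2]+2\sum_cE^*[N_c(\ell_c-\bar\ell_c)^2].$$
The first sum is at most $Cm$ by Lemma 1(ii).

By (9), a term of the second sum equals $bp\operatorname{Var}\ell((1+V)\beta)$. For $V\ge1$ we have $|\ell((1+V)\beta)-\ell(V\beta)|\le1/V$, and this difference vanishes unless $V\beta<1/e$. The Efron–Stein inequality for the indicators composing $V$ thus gives
$$\operatorname{Var}\ell((1+V)\beta)\le P((1+V)\beta<2/e).$$
By (9) and (2), the term is at most
$$E^*[\lambda_c;\lambda_c<2/e]\le\frac{E^*d(N_c,\lambda_c)}{\log(e/2)}.$$
So the second sum is also at most $Cm$. ∎

## 4 Tests based on the resampling mean

The *size* of a test on given alphabets is the supremum of its rejection probability over all $n$ and all strictly positive distributions satisfying $H_0$. A test is *valid* at level $\alpha$ if its size is at most $\alpha$.

Most of our lower bounds come from one family of null distributions, in which all but one of the values of $X$, and of $Y$, are rare.

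**Lemma 7.** *Fix $I,J,K$ and $\lambda>0$. Let $X,Y,Z$ be independent, with $Z$ uniform and*
$$P(X=x)=P(Y=y)=\sqrt{\lambda K/n}\qquad(x<I,\ y<J).$$
*Let $W_\lambda=2\sum_{j=1}^Dd(\Pi_j,\lambda)$, where the $\Pi_j$ are iid Poisson$(\lambda)$. As $n\to\infty$, $G\to W_\lambda$ in distribution and, in both schemes, $\mu\to EW_\lambda$ in probability.*

The proof is in the Appendix. For $\lambda<1/e$, let $M=\sum_j\Pi_j$, which is Poisson$(D\lambda)$. Then
$$W_\lambda=2D\lambda+2\ell(\lambda)M+2\sum_j\Pi_j\log\Pi_j.\tag{10}$$
Since $0\le\Pi\log\Pi\le\Pi(\Pi-1)$, we also have
$$0\le EW_\lambda-2D\lambda\log(1/\lambda)\le2D\lambda^2.\tag{11}$$

### 4.1 Size of the df estimation test

The df estimation test rejects when $G>\chi^2_{\hat\mu,\alpha}$. Its *truncated* version uses $\max(\hat\mu,1)$ degrees of freedom.

**Theorem 8.** *Let $0<\alpha\le0.05$. The following hold for both schemes.*

*(i) For every finite $B$ and all $I,J,K$, the df estimation test has size $1$.*

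*(ii) For every finite $B$, the supremum over all alphabets of the size of the truncated test is $B/(B+1)$. It is already approached with $J=2$ and $K=1$.*

*(iii) For $I=J=2$ and $B=\infty$, the supremum over $K$ of the size of the truncated test is $1-1/e$.*

*These values are unchanged if $n/(IJK)$ is required to exceed any given constant.*

*Proof.* Pinelis [16] proved that $P(\chi^2_\nu>\nu+t)$ increases with $\nu$ for each $t\ge0$. Since $1+4\log2<3.84<\chi^2_{1,0.05}$, this gives the first inequality in
$$\nu+4\log2\le\chi^2_{\nu,\alpha}\le\nu+\sqrt{2\nu/\alpha},\qquad\nu\ge1.\tag{12}$$
The second is Chebyshev's inequality. In every lower bound below, $n\to\infty$ with the alphabets fixed. This proves the last assertion of the theorem.

(i) Use the model of Lemma 7. Each of $G,G_1^*,\dots,G_B^*$ converges in distribution to $W_\lambda$, which equals $2D\lambda$ with probability $e^{-D\lambda}$. Hence all of them lie in $(D\lambda,3D\lambda)$ with probability at least $1-(B+1)D\lambda-o(1)$.

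As $\nu\to0$, $E\exp(-\chi_\nu^2/\nu)=(1+2/\nu)^{-\nu/2}\to1$, and so $\chi^2_{\nu,\alpha}/\nu\to0$. For small $\lambda$ we therefore have $\chi^2_{3D\lambda,\alpha}<D\lambda$, and the test rejects on the above event. Let $\lambda\to0$.

(ii) By (12), rejection implies $G>\hat\mu$. Then $G$ is not a minimum of the exchangeable variables $G,G^*_1,\dots,G_B^*$. This has probability at most $B/(B+1)$.

For the lower bound fix $\tau>0$ and positive integers $M_0,R,A$, and put $Q=BM_0+1$. Let $K=1$, and let $Y\in\{0,1\}$ be independent of $X$ with $P(Y=1)=\tau/n$. The alphabet of $X$ consists of $R$ groups. Group $r$ has mass $1/R$, spread evenly over $2^{A(2Q^R-Q^r)}$ values. Denote this distribution by $p$.

The number $M$ of observations with $Y=1$ converges in distribution to Poisson$(\tau)$. Condition on a value $1\le M\le M_0$. Let $\xi_{j1},\dots,\xi_{jM}$ be the $X$-values of these observations in the $j$th resampled sample, with $j=0$ for the original sample and $G_0^*=G$. Under CR all the $\xi_{jk}$ are iid with law $p$. Under CP this holds in the limit, because the empirical distribution of $X$ converges to $p$.

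The cells with $y=0$ satisfy $|N-\lambda|\le M$ and $\lambda\to\infty$ in probability. By (1) they contribute $o_P(1)$. Hence
$$G_j^*=2\sum_{k=1}^M\log\frac1{p(\xi_{jk})}-2\Delta_j+o_P(1),$$
where $\Delta_j\in[0,M\log M]$ is $M$ times the empirical entropy of $\xi_{j1},\dots,\xi_{jM}$.

Let $r_*$ be the largest group index among all the $\xi_{jk}$. Consider the event that $r_*$ does not occur for $j=0$. On this event,
$$G-\hat\mu\ge2A\log2\,\Big(\frac{Q^{r_*}}B-M_0Q^{r_*-1}\Big)-2M_0\log M_0-o_P(1)\ge\frac{2A\log2}B-2M_0\log M_0-o_P(1).$$
Moreover, $\hat\mu$ is of exact order $A$ when $B,M_0,R$ are fixed. By (12), for $A$ large enough the test rejects on this event, apart from a set whose probability vanishes as $n\to\infty$.

If the $(B+1)M$ group indices are distinct, the position of the largest one is uniform. So the limiting probability of the event is at least
$$\frac B{B+1}-\frac{(B+1)^2M_0^2}R.$$
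Let $R\to\infty$, then $M_0\to\infty$, and then $\tau\to\infty$.

(iii) Given the margins, $G$ is a sum of independent non-negative contributions $G_z$ of the strata. Consider a stratum of size $s\ge2$, with Pearson statistic $\mathcal X_z^2$. Jensen's inequality gives $G_z\le2s\log(1+\mathcal X_z^2/s)$. The hypergeometric variance gives $E\mathcal X_z^2\le s/(s-1)$, conditionally on both row and column totals. Hence in both schemes the conditional mean of $G_z$ is at most
$$2s\log\frac s{s-1}\le4\log2.$$

We now use the sharp form of Feige's inequality [17], proved in [18, Theorem 1.1] and [19]. It says that a sum $\Sigma$ of independent non-negative variables with means at most one satisfies $P(\Sigma<E\Sigma+1)\ge1/e$. Thus $G<\mu+4\log2$ with conditional probability at least $1/e$. By (12) the test does not reject in that case.

For the lower bound, use Lemma 7 with $\lambda=\tau/K$, where $0<\tau<1$. As $K\to\infty$, (11) gives $EW_\lambda=2\tau\log K+O(1)$. By (10), $W_\lambda\ge2\log K-2$ on $\{M\ge1\}$. By (12), for large $K$ the limiting rejection probability is at least $P(M\ge1)=1-e^{-\tau}$. Let $\tau\uparrow1$. ∎

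**Remark 1.** Part (i) exploits an estimated number of degrees of freedom close to zero. In the examples for (ii) and (iii) this number tends to infinity, so no fixed truncation level removes the failure. The alphabet of $X$ in (ii) is very large. Section 5 gives an example with a small table.

### 4.2 The best critical value

We now replace the chi-square quantile by an arbitrary non-decreasing function $\kappa$, which may depend on $I,J,K$ and $\alpha$. The test rejects when $G>\kappa(\mu)$.

Define $\kappa_\alpha(\nu)$ as the supremum of the upper $\alpha$-quantiles of $G^*$ over all samples, of any size, with $\mu\le\nu$. For CR the supremum is also over $p(x\mid z)$. This function is non-decreasing, and it is finite by Markov's inequality. The test based on $\kappa_\alpha$ is valid, even conditionally on the margins.

**Theorem 9.** *Fix $0<\alpha<1/2$ and either scheme. Let $I,J,K,\nu$ vary in any way such that*
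$$D/\nu\to\infty,\qquad\nu/\log(D/\nu)\to\infty.$$
*Then*
$$\kappa_\alpha(\nu)=\nu+(z_\alpha+o(1))\sqrt{2\nu\log(D/\nu)}.$$
*Moreover, every non-decreasing $\kappa$ whose test is valid at level $\alpha$ satisfies*
$$\kappa(\nu)\ge\nu+(z_\alpha-o(1))\sqrt{2\nu\log(D/\nu)},$$
*where the $o(1)$ term does not depend on $\kappa$.*

*Proof.* We have $L=L(\nu)\sim\log(D/\nu)$. Put $\sigma_0^2=\nu L/2$.

*Upper bound.* Fix $\gamma>z_\alpha$ and $0<\varepsilon<\gamma$. Take any sample with $\mu\le\nu$, and let $T$ be as in Theorem 5. By Chebyshev's inequality,
$$P^*(G^*>\nu+2\gamma\sigma_0)\le P^*\big(T-E^*T>(\gamma-\varepsilon)\sigma_0\big)+\frac C{\varepsilon^2L}.$$
If $\sigma\le\varepsilon\sigma_0$, the probability on the right is at most $\varepsilon^2/(\gamma-\varepsilon)^2$. Otherwise, by Theorem 5, it is at most
$$1-\Phi\Big(\frac{\gamma-\varepsilon}{\sqrt{1+2/L}}\Big)+\frac C{\varepsilon^3}\sqrt{\frac L\nu}.$$
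For small $\varepsilon$, the resulting bounds are eventually below $\alpha$, uniformly in the sample. So $\kappa_\alpha(\nu)\le\nu+\gamma\sqrt{2\nu L}$ eventually.

*Lower bound.* By continuity and (11), we can choose $\lambda<1/e$ with $EW_\lambda=\nu-1$. Then (11) implies
$$\lambda\to0,\qquad\ell(\lambda)\sim\log(D/\nu),\qquad D\lambda\sim\frac\nu{2\log(D/\nu)}\to\infty.$$
In (10), the term $2\ell(\lambda)M$ is asymptotically normal, with variance
$$4\ell(\lambda)^2D\lambda\sim2\nu\log(D/\nu).$$
The last term in (10) has variance $O(D\lambda^2)$, which is negligible. Hence
$$\frac{W_\lambda-\nu}{\sqrt{2\nu\log(D/\nu)}}\xrightarrow{d}N(0,1).\tag{13}$$

Now fix $I,J,K,\nu$ and let $n\to\infty$ in the model of Lemma 7. Then $P(\mu\le\nu)\to1$. If $\kappa$ is non-decreasing and its test is valid, then
$$\alpha\ge\liminf_nP\big(G>\kappa(\nu),\ \mu\le\nu\big)\ge P(W_\lambda>\kappa(\nu)).$$
Together with (13) this proves the lower bound, for every such $\kappa$ and in particular for $\kappa_\alpha$. ∎

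Theorem 9 uses the exact mean. Up to a constant factor in the margin, any number of resampled samples is enough.

**Corollary 10.** *There is an absolute constant $C_1$ with the following property. Let $0<\alpha<1$, $\theta=\log(4/\alpha)$ and*
$$\omega(v)=\sqrt{v\,\theta\,\Lambda(v+\theta)}+\theta\,\Lambda(v+\theta).$$
*For both schemes, all alphabets and every $B\ge1$, the test which rejects when $G>\hat\mu+C_1\omega(\hat\mu)$ is valid at level $\alpha$.*

*Proof.* Condition on the margins and put $\Lambda=\Lambda(\mu+\theta)\ge1$. Theorem 4 with $\nu=\mu+\theta$ bounds the moment generating function of $G-\mu$. By Jensen's inequality the same bound holds for $\hat\mu-\mu$. By Chernoff's bound, with probability at least $1-4e^{-\theta}=1-\alpha$,
$$|G-\mu|\le C\omega(\mu),\qquad|\hat\mu-\mu|\le C\omega(\mu).$$
It suffices to show that $\omega(\mu)\le C\omega(\hat\mu)$ on this event.

First, $\hat\mu+\theta\le C\Lambda\cdot(\mu+\theta)$. Hence
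$$\Lambda(\hat\mu+\theta)\ge\max\{1,\Lambda-\log(C\Lambda)\}\ge c_0\Lambda.$$
Second, $\mu\le\hat\mu+C\omega(\mu)\le\hat\mu+\mu/2+C\theta\Lambda$, so $\mu\le2\hat\mu+C\theta\Lambda$. Therefore
$$\omega(\mu)\le C\big(\sqrt{\hat\mu\theta\Lambda}+\theta\Lambda\big)\le C\omega(\hat\mu).\qquad∎$$

**Remark 2.** For fixed $\alpha$, the function $\omega$ has the optimal order in the regime of Theorem 9. We have not computed $C_1$, so the corollary identifies the form of a valid correction and does not supply numerical critical values. The resampling p-values of [1, Theorem 1] remain valid in all our examples.

## 5 Numerical example

The experiments in [1] use binary $X$ and $Y$, $K=16$ and $\alpha=0.05$. The failure is already visible for this table, and can be checked without simulation.

Take $\lambda=1/70$ in Lemma 7. By (11), $1.94<EW_\lambda<1.95$. So, with probability tending to one, the df estimation test with $B=\infty$ uses a critical value below
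$$\chi^2_{2,0.05}=2\log20<6.$$
By (10), $W_\lambda>2(\log70-1)>6.49$ whenever $M\ge1$. The limiting rejection probability is therefore at least
$$1-e^{-16/70}>0.20,$$
four times the nominal level, although the average number of observations per cell tends to infinity. This does not conflict with the results of [1], which concern fixed distributions and four particular models.

We draw three conclusions, each valid for CP and CR.

- A large average number of observations per cell gives no worst-case protection to the df estimation test.
- The ratio $D/\mu$ of nominal to adjusted degrees of freedom controls the worst case. When it is bounded, the variance of $G^*$ is at most a constant multiple of $\mu$.
- In the regime of Theorem 9, the price of calibrating monotonically by the mean alone is asymptotically the factor $\sqrt{\log(D/\mu)}$ in the margin.

## Appendix

*Proof of Lemma 1.* By symmetry assume $a\le b$. Put
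$$v=\log(k/\lambda),\qquad\eta=[\delta(k)-\delta(a)]-[\delta(b)-\delta(s)],$$
so that $u(k)=v-\ell-\eta$.

Expanding the logarithm gives $\delta(k)=\sum_{r\ge1}k^{-r}/(r(r+1))$. Thus $\delta$ is an increasing convex function of $1/k$, with values in $(0,1]$. Its slope between $1/2$ and $1$ is $2\log2<2$. So, for positive integers $k\le k'$,
$$0\le\delta(k)-\delta(k')\le\min\{1,\ 2(1/k-1/k')\}.$$
Let $\varepsilon=1-b/s$, which is at most $\sqrt w$. Then $1/b-1/s\le\varepsilon/k$. Also, since $\lambda=a(1-\varepsilon)\le a$,
$$1-\frac ka=\varepsilon+\frac{\lambda-k}a\le\varepsilon+|v|.$$
Consequently
$$|\eta|\le\min\{1,\ 2(\sqrt w+|v|)/k\}.\tag{14}$$

*(i), sparse cell.* Here $u(k)=\log k+1-\eta\in[0,\log k+2]$, so $U(k)\le Ck$. Moreover,
$$h(k-1)=(k-1)\log(k-1)+\lambda\ge\lambda k/2.$$

*(i), $\lambda\ge1/e$ and $k$ high.* Now $v>0$ and $|u|\le v+1$, so $\lambda U(k)\le C\lambda e^v=Ck$. Since $k-1\ge2\lambda$, we have $k\ge2$, and (1) gives $h(k-1)\ge(k-1)/12\ge k/24$.

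*(i), $k$ low.* By (14), $|u|\le\min\{|v|+1,\ 3|v|+2\sqrt w/k\}$. Hence
$$kU(k)\le C(kv^2+w)e^{|v|/2}\le C(kv^2e^{|v|/2}+w).$$
The last step is clear for $|v|\le1$, and for $|v|>1$ it follows from $w\le1\le kv^2$.

The ratio $\rho=k/\lambda$ lies in $(0,2+e]$. On this interval the function
$$\frac{\rho\,(\log\rho)^2e^{|\log\rho|/2}}{\rho\log\rho-\rho+1}$$
is bounded, since it has finite limits at $0$ and $1$. Thus $kv^2e^{|v|/2}\le Ch(k)$.

It remains to show that $w\le CE^*h(N)$. We may assume $w>0$, so that $1\le a,b\le s-1$. Put $\varsigma^2=\operatorname{Var}^*N\ge\lambda w$. The third central moment of $N$ is
$$\varsigma^2\,\frac{(s-2a)(s-2b)}{s(s-2)}$$
for $s\ge3$, and zero for $s=2$. In both cases it is at most $\varsigma^2$. By the Cauchy–Schwarz inequality and (1),
$$\varsigma^4\le E^*\frac{(N-\lambda)^2}{N+\lambda}\cdot E^*[(N-\lambda)^2(N+\lambda)]\le2E^*h(N)\cdot\varsigma^2(1+2\lambda).$$
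So $E^*h(N)\ge w\lambda/(2+4\lambda)\ge w/10$, because $\lambda\ge1/e$.

*(ii).* For a sparse cell, $E^*[NU(N)]\le CE^*N^2\le3C\lambda$ and $\lambda\le E^*h(N)$.

Now let $\lambda\ge1/e$. The low values of $k$ are covered by (i). If $k$ is high, then $k-1\ge\lambda$, and
$$\frac{kP^*(N=k)}{P^*(N=k-1)}=\frac{(a-k+1)(b-k+1)}{s-a-b+k}\le\frac{(a-\lambda)(b-\lambda)}{s-a-b+\lambda}=\lambda.$$
So the high values contribute at most $\sum_k\lambda U(k)P^*(N=k-1)\le CE^*h(N)$, again by (i).

*(iii).* If the cell is not sparse, then $\nabla=u(N)$ and (ii) applies. If it is sparse, then $0\le u(N)\le\log N+2$, and so
$$\nabla^2e^{|t\nabla|}\le CN(1+\ell^2)e^{\ell/L}.$$
Now use $E^*N^2\le3\lambda$, the inequality $(1+\ell^2)e^{\ell/L}\le C(1+\ell^2e^{\ell/L})$, and $\lambda\le E^*h(N)$. ∎

*Proof of Lemma 2.* We have $\sum_c\lambda_c\ell_c=E^*S\le m$. So the cells with $\ell_c\le L$ contribute at most $L^{r-1}m$ to the first sum and at most $eLm$ to the second.

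There are at most $4D$ other cells, and for them $\lambda_c=e^{-1-\ell_c}$. The functions $t^re^{-t}$ and $t^2e^{-t+t/L}$ decrease on $[L,\infty)$. These cells therefore contribute at most
$$4De^{-1}L^re^{-L}\le L^{r-2}\nu/2$$
to the first sum, and at most $e\nu/2$ to the second. ∎

*Proof of Lemma 3.* Let $\Psi(t)=\log Ee^{t(F-EF)}\ge0$ and $v=A\,EF+A'$. The hypothesis reads $(\Psi(t)/t)'\le A\Psi'(t)+v$. Integrating between $0$ and $t$ gives $(1-At)\Psi(t)\le vt^2$, for either sign of $t$. ∎

*Proof of Lemma 7.* Call a cell interior if $x<I$ and $y<J$. Each of the $D$ interior cells has probability $\lambda/n$, so their counts converge jointly to iid Poisson$(\lambda)$ variables. All row, column and stratum totals have means tending to infinity, and their ratios to these means tend to one in probability. Thus, in probability, $\lambda_c\to\lambda$ for interior cells, while $\lambda_c\to\infty$ and $w_c\to0$ for all other cells.

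The row and column sums of $N_c-\lambda_c$ vanish. So $N_c-\lambda_c=O_P(1)$ for every cell of the original table. By (1), the non-interior cells contribute $o_P(1)$ to $G$. This proves $G\to W_\lambda$.

Under CP, the $r$th factorial moment of an interior count is $(a)_r(b)_r/(s)_r$, which tends to $\lambda^r$ in probability. Since $d$ grows at most quadratically, $E^*d(N_c,\lambda_c)\to Ed(\Pi_1,\lambda)$. The other cells contribute at most $2w_c\to0$ each, by (2). Hence $\mu_{CP}\to EW_\lambda$ in probability. As $\mu_{CP}\le4D$, the convergence also holds in $L^1$.

Finally, under $H_0$ we have $\mu_{CR}=E[\mu_{CP}\mid(Y_i,Z_i)_{i=1}^n]$. So $\mu_{CR}$ has the same limit. ∎
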